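# Interpolating Classifiers Can Make Many Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Recht bounded the online mistakes of the minimum-norm interpolating classifier (MNIC) by the squared norm of the interpolant. We show that this norm cannot be replaced by a margin, even for standard kernels and noiseless classes at positive distance. Consider a radial kernel with non-increasing spectral density $\rho$ in dimension at least two, and any two disjoint compact classes with nonempty interiors. We prove that MNIC has a finite mistake bound if and only if the Liang–Recht bound is finite, and that this happens exactly when $\int_1^\infty r^{-2}\log(1/\rho(r))\,dr<\infty$. For the Gaussian kernel and i.i.d. data on a line, we also compute the limiting error exactly. On uniform data from $[-1,-\gamma]\cup[\gamma,1]$ labeled by sign, it does not depend on the bandwidth, is positive if and only if $\gamma<1/3$, and tends to $1/2$ as $\gamma\to0$. The perceptron makes finitely many mistakes on all of these separated problems.

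## 1 Introduction

A classification problem can hardly be easier than one with deterministic labels and two compact classes at positive distance. With a universal kernel, such a problem has a positive margin, so the perceptron makes a bounded number of mistakes in whatever order the examples arrive.

Liang and Recht [12] proved a similar guarantee for interpolation. If MNIC is refit after each example, it makes at most $R_n^2B_n^2$ mistakes in $n$ rounds, where $R_n$ is the radius of the embedded data and $B_n$ is the norm of the final interpolant. They deduced fast rates for classes that are well separated in total variation, assuming that the regression function belongs to the Reproducing Kernel Hilbert Space (RKHS).

That assumption is much stronger than a margin. A function in the Gaussian RKHS is analytic, so it cannot equal $1$ on one ball and $-1$ on another. Still, a diverging upper bound does not show that the classifier fails. Only the sign of the interpolant matters, and one might hope that a better analysis would need only separation.

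We show that no such analysis exists. Our first result is a converse to the mistake bound: for a broad class of radial kernels, whenever the interpolation norm is unbounded on two separated classes, some distribution on those classes causes infinitely many mistakes almost surely. Laplace and Matérn kernels are always safe. Gaussian and inverse multiquadric kernels are never safe, however far apart the classes are.

Our second result shows that the failure can be large and needs no adversary. On i.i.d. threshold data, Gaussian MNIC is asymptotically correct on one explicit part of the support and performs at chance on the rest. For uniform data on $[-1,-0.1]\cup[0.1,1]$, it misclassifies about $15\%$ of the points in the limit, at every fixed bandwidth. Averaging the iterates does not change this number.

## 2 Related Work

The mistake bound we study is Theorem 3.2 of [12], an analogue of Novikoff's perceptron bound [15]. Our examples are consistent with the theorems of [12]. They show that the RKHS assumption in its Section 7 cannot be dropped, even when the total variation distance between the classes is one.

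Inconsistency results for kernel interpolation in fixed dimension, such as [1, 18], concern squared error under label noise. Belkin, Ma and Mandal [2] showed that label noise forces Gaussian interpolants to have very large norm. This makes norm bounds vacuous, but does not bound the error from below. We give lower bounds on classification error without any noise.

The role of the logarithmic integral in the existence of compactly supported functions is classical [6, 11], and Karvonen [7] studies such functions in RKHSs. The positive half of our first theorem combines that classical construction with [12]. It is also known that analytic kernels can have vanishing conditional variance far from the data [8, 19, 20]. That fact controls the interpolation of targets inside the RKHS, whereas our labels lie outside it. We overcome this by sampling on circles. The construction is a clean-label attack in the sense studied by Blum et al. [3].

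Our second theorem is a Runge phenomenon, and the use of logarithmic potentials to locate divergence comes from polynomial interpolation. Platte and Driscoll [17] carried this theory over to Gaussian kernels with equally spaced centers. Platte [16] studied convergence and divergence rates for analytic targets through contour integrals. The closest technical precedent is due to Yarotsky [21]. Following Bos and De Marchi [4], he applied the Harish-Chandra–Itzykson–Zuber (HCIZ) formula at arbitrary nodes, and proved convergence for targets analytic in a large domain. We borrow the use of that formula. Counting mistakes requires a two-sided estimate of the residual, including its sign, for a target with a jump. We prove such an estimate for arbitrary bounded sequences of nodes.

## 3 A Converse to the Mistake Bound

Consider a kernel on $\mathbb R^d$ of the form
$$
k(x,z)=\int e^{i\langle\omega,x-z\rangle}\rho(|\omega|)\,d\omega ,
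$$
where $\rho:(0,\infty)\to[0,\infty)$ is non-increasing and $k(x,x)=1$. Every scale mixture of Gaussian kernels has this form. The RKHS $\mathcal H$ consists of the real functions
$$
f(x)=\int e^{i\langle\omega,x\rangle}h(\omega)\rho(|\omega|)\,d\omega
\quad\text{with}\quad
\|f\|_K^2=\int|h(\omega)|^2\rho(|\omega|)\,d\omega<\infty . \tag{3.1}
$$
Define the logarithmic integral
$$
\Lambda=\int_1^\infty\frac{\log_+(1/\rho(r))}{r^2}\,dr\in[0,\infty].
$$

For a finite labeled set $S$, let $\widehat f_S$ be the interpolant of least norm. Given a data sequence, let $S_n$ consist of its first $n$ examples, and set
$$
B_n=\|\widehat f_{S_n}\|_K,\qquad M_n=\sum_{i=1}^n\mathbf 1\{y_i\widehat f_{S_{i-1}}(x_i)\le0\}.
$$
The bound of [12] states that $M_n\le B_n^2$ for every sequence. Repeating an example changes neither side.

We will use a supply of band-limited functions. Fix $r_0$ with $\rho(r_0)>0$, and let $\mathcal B\subset\mathcal H$ be the space of real Schwartz functions with spectrum in $\{|\omega|\le r_0\}$. It is closed under multiplication by real polynomials. Fix a real radial Schwartz function $\phi$ with spectrum in the unit ball and $\phi(0)=1$. Then $\phi(\delta x)\in\mathcal B$ for $0<\delta\le r_0$, and $\phi(\delta x)\to1$ locally uniformly as $\delta\to0$. By polynomial interpolation and the Weierstrass theorem, $\widehat f_S$ always exists and $\mathcal H$ is dense in the continuous functions on any compact set. In particular, two disjoint compact classes have a positive margin, and the perceptron has a finite mistake bound on them.

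The following lemma says that positive examples in one small ball can control the predictions anywhere else.

**Lemma 3.1.** *Suppose $d\ge2$ and $\Lambda=\infty$. Let $S$ be a finite labeled set, $Z$ a finite set disjoint from $S$, and $Q$ an open ball. There is a finite set $T\subset Q\setminus(S\cup Z)$ such that, when $T$ is labeled $+1$,*
$$
\widehat f_{S\cup T}(z)>1/2\qquad\text{for all }z\in Z .
$$

We postpone the proof to Section 4 and first derive the converse.

**Theorem 3.2.** *Let $d\ge2$, and let $A_+,A_-\subset\mathbb R^d$ be disjoint compact sets with nonempty interiors, labeled $+1$ and $-1$. Write $A=A_+\cup A_-$. The following are equivalent.*

1. *$\Lambda<\infty$.*
2. *$\|\widehat f_S\|_K$ is bounded over all finite $S\subset A$.*
3. *$M_n$ is bounded over all $n$ and all sequences in $A$.*
4. *For every distribution on $A$, an i.i.d. sequence produces finitely many mistakes with positive probability.*

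**Proof.** The implication $2\Rightarrow3$ is the Liang–Recht bound, and $3\Rightarrow4$ is immediate.

For $1\Rightarrow2$ we use the classical infinite convolution [6]. Since $\Lambda<\infty$, the function $\rho$ is positive. For $j\ge1$, put $r_j=\inf\{r\ge1:\rho(r)<e^{-j}\}$. Then
$$
\sum_j\frac1{r_j}=\int_1^\infty\frac{\#\{j:r_j<r\}}{r^2}\,dr\le\Lambda .
$$
Let $\epsilon=\operatorname{dist}(A_+,A_-)/3$, and let $V_j$ be independent and uniform on $[-1,1]^d$. For large $j_0$, the random vector $\xi=e\sqrt d\sum_{j\ge j_0}V_j/r_j$ satisfies $|\xi|<\epsilon$.

The characteristic function of the $j$th summand has modulus at most $1/e$ when $|\omega|\ge r_j$. For $|\omega|\ge1$, this applies to every $j<\log(1/\rho(|\omega|))$. Hence the characteristic function $\chi$ of $\xi$ satisfies $|\chi(\omega)|\le e^{j_0}\rho(|\omega|)$ there. Since $|\chi|\le1$ and $\rho\ge\rho(1)$ on $(0,1]$, we have $|\chi|^2\le C\rho$ everywhere.

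Let $g$ equal $\pm1$ on the $\epsilon$-neighborhood of $A_\pm$ and zero elsewhere. The continuous function $f(x)=\mathbb E\,g(x-\xi)$ agrees with the labels on $A$. It belongs to $\mathcal H$ by (3.1) and Plancherel's theorem. Thus $\|\widehat f_S\|_K\le\|f\|_K$ for all finite $S\subset A$.

For $4\Rightarrow1$, suppose $\Lambda=\infty$ and fix a ball $Q\subset A_+$. Given the examples $S$ listed so far, choose $z\in A_-\setminus S$ and apply Lemma 3.1 with $Z=\{z\}$. Append $T$ to the list, and then $z$. Repeating this gives distinct points $u_1,u_2,\ldots$ on which MNIC errs infinitely often.

Now sample i.i.d., giving $u_j$ probability proportional to $2^{-j^2}$. For $i<j$, the probability that $u_j$ first appears before $u_i$ is at most $2^{i^2-j^2}$. These probabilities have a finite sum over all pairs, so almost surely only finitely many pairs are inverted. For all large $j$, the training set just before the first appearance of $u_j$ is therefore $\{u_1,\ldots,u_{j-1}\}$. Infinitely many mistakes occur almost surely. ∎

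Laplace and Matérn kernels have polynomially decaying $\rho$, so $\Lambda<\infty$. Gaussian and inverse multiquadric kernels have $\Lambda=\infty$. The threshold lies strictly before analyticity: for $\rho(r)\propto\exp(-r/\log^\beta(e^\beta+r))$ with $\beta>0$, a mistake bound exists if and only if $\beta>1$.

## 4 Proof of Lemma 3.1: Unique Continuation Along Circles

Filling $Q$ with positive examples can make the norm diverge, which leaves no control of the interpolant. We instead place the examples on circles. A radial function in $\mathcal H$ is constant on a circle, so the norm stays bounded. The following property then carries the label around the circle.

**Proposition 4.1.** *If $\Lambda=\infty$ and $f\in\mathcal H$ vanishes on an arc of a circle, then $f$ vanishes on the whole circle.*

**Proof.** Let $R$ be the radius, and let $F$ be the restriction of $f$, viewed as a function of the angle. Let $\omega'$ be the projection of $\omega$ onto the two-dimensional subspace parallel to the circle. By (3.1), the integral formula for the Bessel function $J_m$, and Cauchy–Schwarz, the Fourier coefficients of $F$ satisfy
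$$
|c_m|^2\le\|f\|_K^2\int J_m(R|\omega'|)^2\rho(|\omega|)\,d\omega .
$$

For $m\ge1$, put $r=m/(4R)$, take any $M\ge1$, and apply the bounds of Proposition A.2.

- On $|\omega|\le r$, we have $|J_m|\le(e/8)^m\le e^{-m}$.
- The region $r<|\omega|\le M$ contributes at most $C\rho(r)M^d$.
- The region $|\omega|>M$ contributes at most $CM^{-2/3}$, because $|\omega'|^{-2/3}$ is integrable on the unit sphere.

For large $m$, choose $M=\rho(r)^{-1/(2d)}$, or let $M\to\infty$ if $\rho(r)=0$. This gives
$$
|c_m|\le Ce^{-\psi(m)},\qquad
\psi(m)=\min\Big\{m,\ \frac1{6d}\log_+\frac1{\rho(m/4R)}\Big\}.
$$

The sequence $\psi$ is non-decreasing, and $\sum_m\psi(m)/m^2=\infty$. Indeed, if $\psi(m)<m$ for all large $m$, divergence follows from $\Lambda=\infty$. Otherwise there are arbitrarily large $m$ with $\sum_{j\ge m}\psi(j)/j^2\ge m\sum_{j\ge m}j^{-2}\ge1$.

Convolve $F$ with a narrow triangular probability density. The result still vanishes on an arc, and its Fourier coefficients satisfy $|c_m'|\le C|c_m|/(1+m^2)$. The finite measure $\nu=\sum_{m\in\mathbb Z}c'_m\delta_m$ thus has $|\nu|([m,\infty))\le Ce^{-\psi(m)}$ for $m\ge1$, and its Fourier transform vanishes on an interval. Levinson's theorem (Proposition A.1) gives $\nu=0$. Letting the width of the triangle tend to zero gives $F=0$. ∎

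**Choosing the circles.** Shrink $Q$ so that it avoids $S\cup Z$. For $z\in Z$, infinitely many circles pass through $z$ and the center of $Q$, and any two of them meet only at these two points. We may therefore choose one, $\Gamma_z$, that avoids $S$. Let $c_z$ be its center, and put $\Gamma=\bigcup_z\Gamma_z$.

**Bounding the norm.** For sufficiently small $\delta\le r_0/|Z|$, define
$$
g_0(x)=1-\prod_{z\in Z}\Big(1-\frac{\phi(\delta(x-c_z))}{\phi(\delta(z-c_z))}\Big).
$$
Then $g_0=1$ on $\Gamma$, and expanding the product shows that $g_0\in\mathcal B$. Let $q$ be a real polynomial whose zero set is exactly $\Gamma$. For small $\delta$, the function $q(x)\phi(\delta x)$ has no zero in $S$. Hence there is a polynomial $p$ such that
$$
g(x)=g_0(x)+p(x)q(x)\phi(\delta x)
$$
agrees with the labels on $S$. This function belongs to $\mathcal H$ and equals $1$ on $\Gamma$.

**Passing to the limit.** Take increasing finite sets $T_m\subset\Gamma\cap Q$ whose union is dense in $\Gamma\cap Q$. The interpolant $\widehat f_{S\cup T_m}$ is the orthogonal projection of $g$ onto $\operatorname{span}\{k(x,\cdot):x\in S\cup T_m\}$. These projections converge in $\mathcal H$ to some $f_\infty$. By continuity, $f_\infty-g$ vanishes on an arc of each $\Gamma_z$. Proposition 4.1 gives $f_\infty(z)=g(z)=1$ for all $z\in Z$. Taking $T=T_m$ with $m$ large proves Lemma 3.1. ∎

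## 5 The Mistake Rate of the Gaussian Kernel

The distribution in Theorem 3.2 is built for the kernel, and its mistakes may be rare. We now turn to ordinary distributions on the line, with labels $y=\operatorname{sign}(x)$ and kernel $k(x,z)=\exp(-(x-z)^2/2h^2)$. The bandwidth $h>0$ is arbitrary and fixed. The proofs for this section are in Appendices B and C.

### 5.1 An Exact Formula

Write $P_n(t)=\prod_{i=1}^n(t-x_i)$. For a test point $x_0$, put $\Omega(t)=(t-x_0)P_n(t)$. Let $I$ be the component of $\mathbb R\setminus\{x_0,\ldots,x_n\}$ that contains $0$. Once both labels have appeared, $I$ is bounded, and we define
$$
\tau=\arg\max_{t\in I}|\Omega(t)|,\qquad \sigma^2=\sum_{j=0}^n\frac1{(x_j-\tau)^2}.
$$

**Lemma 5.1.** *Let $x_1,x_2,\ldots$ be distinct nonzero points of $[-L,L]$, with both signs occurring. There are constants $C,n_0$ such that, for all $n\ge n_0$ and all $x_0\in[-L,L]\setminus\{0,x_1,\ldots,x_n\}$,*
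$$
1-y_0\widehat f_{S_n}(x_0)=\frac{\theta}{\sigma|x_0-\tau|}\cdot\frac{P_n(x_0)}{P_n(\tau)}
\qquad\text{for some }\theta\in[1/C,C].
$$

A mistake occurs when the left side is at least one. The lemma shows that this residual changes sign at every training point. Wherever it is large, MNIC is therefore wrong on essentially every second interval between training points.

Now draw the $x_i$ independently from a compactly supported distribution $\mu$ with bounded density, giving positive mass to both classes. Let $a\le0$ be the right endpoint of the support of the negative class, and $b\ge0$ the left endpoint of the support of the positive class. Define
$$
U(t)=\int\log|t-x|\,d\mu(x),\qquad U_\star=\max_{[a,b]}U,\qquad
\varepsilon(\mu)=\frac12\,\mu\{U>U_\star\}.
$$
Let $\operatorname{err}_n=\mu\{x:\operatorname{sign}(x)\widehat f_{S_n}(x)\le0\}$ be the test error.

**Theorem 5.2.** *The following hold for every bandwidth.*

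1. *If $\mu\{U=U_\star\}=0$, then almost surely*
$$
\lim_{n\to\infty}\operatorname{err}_n=\lim_{n\to\infty}\frac{M_n}{n}=\varepsilon(\mu).
$$
2. *If $U<U_\star$ on the support of $\mu$, then almost surely $\operatorname{err}_n=0$ for all large $n$.*
3. *If $\mu\{U=U_\star\}=0$ and $U_\star$ is attained in $(a,b)$, then the expected test error of the Polyak average $\frac1n\sum_{i=1}^n\widehat f_{S_i}$ also converges to $\varepsilon(\mu)$.*

### 5.2 Examples

**Corollary 5.3.** *Let $\mu_\gamma$ be uniform on $[-1,-\gamma]\cup[\gamma,1]$, where $0\le\gamma<1$. The limiting error $\varepsilon(\mu_\gamma)$ is positive if and only if $\gamma<1/3$. Moreover, $\varepsilon(\mu_\gamma)\to\varepsilon(\mu_0)=1/2$ as $\gamma\to0$. For $\gamma>1/3$, the test error is almost surely zero for all large $n$.*

Thus Gaussian MNIC learns these two intervals exactly when the gap is at least as wide as each class. Distance alone does not suffice when the classes are imbalanced.

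**Corollary 5.4.** *Let $d\ge1$, and let $A_\pm\subset\mathbb R^d$ be disjoint compact sets with nonempty interiors. There is a distribution on $A_+\cup A_-$ and a constant $\varepsilon>0$ such that, for every bandwidth, Gaussian MNIC satisfies $M_n/n\to\varepsilon$ almost surely.*

This linear growth is caused by exact interpolation. With a fixed ridge parameter $\lambda>0$, Section 5 of [12] bounds the mistakes by $1+\lambda$ times
$$
y^\top(K+\lambda I)^{-1}y=\min_{f\in\mathcal H}\Big\{\|f\|_K^2+\frac1\lambda\sum_{i=1}^n(y_i-f(x_i))^2\Big\},
$$
where $K$ is the kernel matrix. On separated compact classes the labels are a uniform limit of functions in $\mathcal H$, so this quantity is $o(n)$.

## 6 Conclusions and Future Work

For the kernels and classes of Theorem 3.2, the interpolation norm decides whether MNIC has any finite mistake bound. For the Gaussian kernel, a positive margin does not even imply consistency.

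Our results concern exact arithmetic and a fixed kernel, and we obtain a linear number of mistakes only for the Gaussian kernel with data on a line. Does every analytic kernel have a positive limiting error on some separated distribution? What replaces $\varepsilon(\mu)$ for densities in higher dimension? It would also be useful to know how quickly the bandwidth must shrink, or how slowly the ridge parameter must vanish, to restore consistency.

## A Analytic and Probabilistic Tools

**Proposition A.1** (Levinson; see [9, Chapter VII.A]). *Let $\nu$ be a finite complex measure on $\mathbb R$ with*
$$
\int_0^\infty\frac{\log|\nu|([r,\infty))}{1+r^2}\,dr=-\infty .
$$
*If its Fourier transform vanishes on an interval, then $\nu=0$.*

**Proposition A.2.** *For integers $m\ge1$ and $s>0$, we have $|J_m(s)|\le\min\{1,\ (s/2)^m/m!,\ s^{-1/3}\}$.*

The first two bounds are classical, and the third is from [10].

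**Proposition A.3.** *Let $V$ be a Haar-distributed $n\times n$ unitary matrix, and write $\Delta(u)=\prod_{i<j}(u_j-u_i)$. For $u,z\in\mathbb R^n$,*
$$
\det[e^{u_iz_l}]_{i,l}=\frac{\Delta(u)\Delta(z)}{\prod_{j<n}j!}\ \mathbb E\exp\Big(\sum_{i,l}u_iz_l|V_{il}|^2\Big).
$$
*Moreover, if a real function $F$ is $\kappa$-Lipschitz in the Hilbert–Schmidt norm, then $\mathbb E\,e^{F(V)-\mathbb EF(V)}\le e^{c\kappa^2/n}$ for an absolute constant $c$.*

The identity is the HCIZ formula [5]. The inequality follows by Herbst's argument from the logarithmic Sobolev inequality for the unitary group [14].

**Proposition A.4** ([13, Lemma 5.5]). *A log-concave density $p$ on $\mathbb R$ with mean zero and variance $\sigma^2$ satisfies $1/8\le\sigma p(0)\le1$.*

## B Proof of Lemma 5.1

The statement is invariant under rescaling, so take $h=1$. Constants below depend only on $L$, except that $n_0$ also depends on the sequence.

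**A linear relation.** Let $\bar x=\frac1n\sum_{l=1}^nx_l$. With $V$ as in Proposition A.3, define
$$
\xi_i=\sum_{l=1}^nx_l|V_{il}|^2-\bar x,\qquad
H(u)=\mathbb E\exp\Big(\sum_{i=1}^nu_i\xi_i\Big)\quad(u\in\mathbb C^n).
$$
The function $H$ is entire and symmetric. Each row of $(|V_{il}|^2)$ is uniform on the simplex, so
$$
\mathbb E\xi_i=0,\qquad \mathbb E\xi_i^2\le L^2/(n+1),\qquad |\xi_i|\le2L .
$$

Let $u(t)$ list the $n$ roots of the monic polynomial $s\mapsto(\Omega(s)-\Omega(t))/(s-t)$, and set
$$
G(t)=H(u(t)),\qquad \Psi(t)=e^{t^2/2-\bar xt}\,G(t).
$$
Note that $u(x_j)$ consists of $x_0,\ldots,x_n$ with $x_j$ removed.

The function $e^{t^2/2}\widehat f_{S_n}(t)$ is a linear combination of $e^{tx_1},\ldots,e^{tx_n}$. The matrix of values of these $n+1$ functions at $x_0,\ldots,x_n$ is therefore singular. Expand its determinant along the first function and apply the HCIZ formula to each minor. Since
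$$
\Delta(x_0,\ldots,x_n)=(-1)^{n-j}\,\Omega'(x_j)\,\Delta\big((x_i)_{i\ne j}\big),
$$
canceling the common nonzero factors gives $\sum_{j=0}^n\widehat f_{S_n}(x_j)\Psi(x_j)/\Omega'(x_j)=0$. The interpolation conditions turn this into
$$
\big(y_0-\widehat f_{S_n}(x_0)\big)\frac{\Psi(x_0)}{P_n(x_0)}
=\sum_{j=0}^n\frac{y_j\Psi(x_j)}{\Omega'(x_j)}=:\Sigma . \tag{B.1}
$$

**Controlling $\Psi$.** If $|t|\le M$, every entry $s$ of $u(t)$ satisfies $\Omega(s)=\Omega(t)$, and hence $|s|\le M+2L$. The Taylor polynomials of $H$ are symmetric, so their values at $u(t)$ are real polynomials in $t$. These converge locally uniformly to $G$. Thus $G$ is entire, and real on $\mathbb R$.

For real $u$, the centered variable $\sum_iu_i\xi_i$ differs by a constant from $\operatorname{tr}(\operatorname{diag}(u)V\operatorname{diag}(x_1,\ldots,x_n)V^*)$. It is $2\|u\|_\infty L\sqrt n$-Lipschitz in $V$. For complex $u$, Proposition A.3 therefore gives
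$$
|H(u)|\le H(\operatorname{Re}u)\le\exp(4cL^2\|u\|_\infty^2).
$$
So $G$ is bounded on each compact set, uniformly in $n$ and $x_0$.

Put $W=\sum_{i=1}^nx_i\xi_i$. Jensen's inequality gives $G(x_0)=\mathbb Ee^W\ge1$. For $1\le j\le n$, symmetry of $H$ and Cauchy–Schwarz give
$$
|G(x_j)-G(x_0)|=\big|\mathbb E\big[e^W\big(e^{(x_0-x_j)\xi_j}-1\big)\big]\big|\le C/\sqrt n .
$$

Let $n\to\infty$, allowing $x_0$ to vary with $n$. By Montel's theorem, every subsequence of the functions $G-G(x_0)$ has a further subsequence converging locally uniformly to an entire function. The limit vanishes on the infinite bounded set $\{x_1,x_2,\ldots\}$, so it is zero. Consequently
$$
\sup_{x_0}\ \sup_{t\in[-L,L]}|G(t)-G(x_0)|\to0 . \tag{B.2}
$$
For $n\ge n_0$, we conclude that $1/C\le\Psi\le C$ on $[-L,L]$. By Cauchy's estimate, also $|\Psi|,|\Psi'|\le C$ on the disc $|t|\le7L$.

**Evaluating $\Sigma$.** Cut the disc $|t-\tau|\le6L$ along its vertical diameter. The positive points lie in the right half and the negative points in the left half. On the bounding circle, $|t-x_j|\ge4L\ge2|\tau-x_j|$, so
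$$
\Big|\frac{\Omega(\tau)}{\Omega(t)}\Big|\le2^{-n}\,\frac{\min_j|\tau-x_j|}{4L}\le\frac{2^{-n}\sqrt{n+1}}{4L\sigma}.
$$
Apply the residue theorem to $\Psi/\Omega$ on each half and subtract. With $\beta_j=1/(x_j-\tau)$, we get
$$
\Omega(\tau)\Sigma=-\frac1\pi\int_{-6L}^{6L}\Psi(\tau+is)\chi(s)\,ds+O\Big(\frac1{\sigma\sqrt n}\Big),
\qquad \chi(s)=\prod_{j=0}^n\frac1{1-is\beta_j}. \tag{B.3}
$$

Here $\chi$ is the characteristic function of $\sum_j\beta_jE_j$, where the $E_j$ are independent standard exponentials. This sum has a log-concave density $p$ and variance $\sigma^2$. Its mean is $\sum_j\beta_j=0$, because $\Omega'(\tau)=0$. Fourier inversion gives $\int_{\mathbb R}\chi=2\pi p(0)$.

The $\lceil(n+1)/2\rceil$ largest numbers $\beta_j^2$ sum to at least $\sigma^2/2$, and each of the others is at least $1/(4L^2)$. Hence
$$
|\chi(s)|\le\Big(1+\frac{\sigma^2s^2}2\Big)^{-1/2}\Big(1+\frac{s^2}{4L^2}\Big)^{-n/4}, \tag{B.4}
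$$
and so $\int_{\mathbb R}|s\chi(s)|\,ds\le C/(\sigma\sqrt n)$ for $n\ge4$. For all real $s$, we also have $|\Psi(\tau+is)\mathbf 1_{|s|\le6L}-\Psi(\tau)|\le C|s|$. Thus (B.3) becomes
$$
\sigma\,\Omega(\tau)\Sigma=-2\sigma p(0)\Psi(\tau)+O(n^{-1/2}).
$$
Substitute this in (B.1), multiply by $y_0$, and use $\Omega(\tau)=-y_0|x_0-\tau|P_n(\tau)$. We obtain the stated formula with
$$
\theta=2\sigma p(0)\,\frac{\Psi(\tau)}{\Psi(x_0)}+O(n^{-1/2}). \tag{B.5}
$$
Proposition A.4 and the bounds on $\Psi$ complete the proof. ∎

## C Remaining Proofs for Section 5

Let $\mu$ be supported in $[-L,L]$ with density at most $D$. Then $U$ is continuous. Write $U_n=\frac1n\log|P_n|$.

**Proposition C.1.** *For each fixed $t$, we have $U_n(t)\to U(t)$ almost surely. Moreover, almost surely,*
$$
\limsup_n\sup_{|t|\le L}\big(U_n(t)-U(t)\big)\le0 \tag{C.1}
$$
*and*
$$
\int_E\operatorname{sign}(P_n)\,d\mu\to0\quad\text{for every Borel set }E. \tag{C.2}
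$$

**Proof.** The first claim is the strong law. For (C.1), replace $\log|t-x|$ by the larger function $\log\max(|t-x|,\delta)$. This function is Lipschitz, so its empirical averages converge uniformly in $t\in[-L,L]$. Its expectation exceeds $U(t)$ by at most $2D\delta$. Let $\delta\to0$ along a sequence.

For (C.2), the function $t\mapsto\int_{-\infty}^t\operatorname{sign}(P_n)\,d\mu$ is monotone between consecutive sample points. Its values at those points and at $+\infty$ are, up to sign, alternating partial sums of uniform spacings. These have the joint law of
$$
\sum_{j=0}^m(-1)^jE_j\Big/\sum_{j=0}^nE_j,\qquad0\le m\le n,
$$
for independent standard exponentials $E_j$. By Bernstein's inequality and a union bound, they all have modulus at most $2n^{-1/3}$, except with probability $Cn\exp(-cn^{1/3})$. Borel–Cantelli gives (C.2) for all intervals. Approximating $E$ in $\mu$-measure by finite unions of intervals gives the general case. ∎

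**Proof of Theorem 5.2.** Fix a maximizer $t_\star$ of $U$ on $[a,b]$.

*Part 1.* Fix a test point $x\in[-L,L]\setminus[a,b]$, and write $r_n=1-\operatorname{sign}(x)\widehat f_{S_n}(x)$. Almost surely, $I$ contains $[a,b]$ and shrinks to it. The inequality $|\Omega(\tau)|\ge|\Omega(t_\star)|$ and the upper bound (C.1) then give
$$
\tfrac1n\log|\Omega(\tau)|\to U_\star . \tag{C.3}
$$

Next, $|I|\ge n^{-3}$ for all large $n$, by Borel–Cantelli applied to $\min_{i\le n}|x_i|$. On one side of $\tau$, all nodes are at distance at least $|I|/2$. Since $\sum_j\beta_j=0$, it follows that $\max_j|\beta_j|\le2n/|I|$. Also $\sigma\ge1/(2L)$. Therefore $\log\sigma=O(\log n)$, and Lemma 5.1 yields, almost surely,
$$
\tfrac1n\log|r_n|\to U(x)-U_\star,\qquad
\operatorname{sign}r_n=\operatorname{sign}\big(P_n(x)P_n(0)\big)\ \text{ for large }n. \tag{C.4}
$$

By Fubini's theorem, almost surely (C.4) holds for $\mu$-almost every $x$. A mistake at $x$ means $r_n\ge1$. Since $\mu\{U=U_\star\}=0$, dominated convergence gives
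$$
\operatorname{err}_n=\int_{\{U>U_\star\}}\frac{1+\operatorname{sign}(P_n(x)P_n(0))}2\,d\mu(x)+o(1).
$$
By (C.2), this tends to $\varepsilon(\mu)$. Finally, $M_n-\sum_{i=0}^{n-1}\operatorname{err}_i$ is a martingale with bounded increments, so it is $o(n)$ almost surely.

*Part 2.* Here $t_\star\in(a,b)$ is at positive distance from the support. Lemma 5.1, together with $|\Omega(\tau)|\ge|\Omega(t_\star)|$ and $\sigma\ge1/(2L)$, gives
$$
|r_n|\le C\exp\big(n(U_n(x)-U_n(t_\star))\big)
$$
for all nonzero $x$ in the support and all large $n$. By (C.1) and compactness, the right side tends to zero uniformly.

*Part 3.* Fix $x$ as in Part 1. The average errs at $x$ exactly when $\sum_{i\le n}r_i\ge n$. If $U(x)<U_\star$, this eventually fails by (C.4). By dominated convergence, it suffices to show that its probability tends to $1/2$ when $U(x)>U_\star$.

Since $U$ is strictly concave on $(a,b)$, the maximizer $t_\star$ is unique. Equations (C.1) and (C.3) show that $\tau=\tau_n\to t_\star$ almost surely. Hence the $\beta_j$ are eventually uniformly bounded, and $\sigma^2/n$ has a positive limit. It follows that $\chi(s/\sigma)\to e^{-s^2/2}$. Dominated convergence, justified by (B.4), gives $\sigma p(0)\to(2\pi)^{-1/2}$. By (B.2), (B.5) and the convergence of $\bar x$, the factor $\theta$ has a positive limit.

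For large $n$, maximality of $\tau_{n-1}$ and $\tau_n$ gives
$$
|\tau_{n-1}-x_n|\le\frac{|\Omega_n(\tau_n)|}{|\Omega_{n-1}(\tau_{n-1})|}\le|\tau_n-x_n|,
$$
where $\Omega_n$ denotes $\Omega$ at sample size $n$. Lemma 5.1 now shows that, almost surely,
$$
\frac{r_{n-1}}{r_n}=(1+o(1))\,\zeta_n,\qquad\zeta_n=\frac{t_\star-x_n}{x-x_n}.
$$
The $\zeta_n$ are i.i.d. and nonatomic, with $\mathbb E\log|\zeta_n|=U_\star-U(x)<0$.

Put $\Pi_{n,m}=1+\sum_{j=1}^m\zeta_n\cdots\zeta_{n-j+1}$. In $\sum_{i\le n}r_i/r_n$, the terms with $i\le n/2$ contribute $o(1)$ by (C.4). For any fixed $\delta>0$ and all large $n$, the other terms satisfy $|r_{n-j}/r_n|\le(1+\delta)^j|\zeta_n\cdots\zeta_{n-j+1}|$. For small $\delta$, the series $\sum_j(1+\delta)^j|\zeta_1\cdots\zeta_j|$ converges almost surely. Therefore
$$
\sum_{i\le n}r_i/r_n-\Pi_{n,m}\to0
$$
in probability, as first $n\to\infty$ and then $m\to\infty$.

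In the same limit, $\Pi_{n,m}$ converges in law to a variable $\Pi$ distributed as $1+\zeta\Pi'$, where $\Pi'$ is a copy of $\Pi$ independent of $\zeta$. Since $\zeta$ is nonatomic, $\Pi\ne0$ almost surely. Thus, with probability tending to one, $\sum_{i\le n}r_i$ exceeds $n$ in modulus and has the sign of
$$
r_{n-m}\cdot\big(\zeta_{n-m+1}\cdots\zeta_n\,\Pi_{n,m}\big).
$$
The two factors are independent. By (C.4), the sign of the first is eventually the parity of the number of the first $n-m$ sample points lying between $0$ and $x$. This count is binomial with success probability in $(0,1)$, so its parity is asymptotically fair. ∎

**Proof of Corollary 5.3.** By symmetry and concavity in the gap, $U_\star=U(0)$. Put $\ell(t)=t\log t$. For $x\in[\gamma,1]$, integration gives
$$
F_\gamma(x):=2(1-\gamma)\big(U(x)-U(0)\big)=\ell(1+x)+\ell(1-x)-\ell(x+\gamma)+\ell(x-\gamma)+2\ell(\gamma).
$$
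This function is strictly convex in $x$, so $\mu_\gamma\{U=U_\star\}=0$. For $\gamma>0$, strict concavity in the gap gives $F_\gamma(\gamma)<0$. Hence $\varepsilon(\mu_\gamma)>0$ exactly when $F_\gamma(1)>0$, and Part 2 of Theorem 5.2 applies when $F_\gamma(1)<0$. Now
$$
F_\gamma(1)=2\log2-\ell(1+\gamma)+\ell(1-\gamma)+2\ell(\gamma)
$$
is strictly convex in $\gamma$ and vanishes at $\gamma=1/3$ and $\gamma=1$. It is therefore positive on $[0,1/3)$ and negative on $(1/3,1)$.

For $0<\gamma<1/3$, let $x_\gamma$ be the unique zero of $F_\gamma$. Then
$$
\varepsilon(\mu_\gamma)=\frac{1-x_\gamma}{2(1-\gamma)}.
$$
For example, $x_{0.1}\approx0.731$ and $\varepsilon(\mu_{0.1})\approx0.149$. Finally, $F_0>0$ on $(0,1]$, so $\varepsilon(\mu_0)=1/2$ and $x_\gamma\to0$ as $\gamma\to0$. ∎

**Proof of Corollary 5.4.** Take a line through interior points of both classes. The kernel restricts to the one-dimensional Gaussian kernel on it. Choose a coordinate on the line and nondegenerate segments $[a',a]\subset A_-$ and $[b,b']\subset A_+$ with $a<0<b$. Let $\mu$ mix the uniform distributions on these segments with weights $1-\alpha$ and $\alpha$.

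Inside each segment, $U$ is real analytic. It is nonconstant there because its derivative is unbounded at the endpoints. Thus $\mu\{U=U_\star\}=0$. As $\alpha\to0$, the potential $U$ converges uniformly on $[a,b']$ to the potential of the negative class, which is strictly increasing on that interval. For small $\alpha>0$, we therefore have $U>U_\star$ on $[(b+b')/2,b']$. Part 1 of Theorem 5.2 applies with $\varepsilon(\mu)\ge\alpha/4$. ∎
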